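# Filtering Mobile Sensors Without the Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a center that publishes a pollution map every hour from the reports of mobile sensors. It has no trusted sensors and never sees the ground truth. Neighborhoods may change arbitrarily between hours, and a fixed, unknown set of $b$ sensors may collude and report anything. Radanovic and Faltings asked whether a record of peer scores can keep bad data out of such a map. We show that individual scores can fail to separate faulty sensors from honest ones, and we construct a polynomial-time filter that keeps a record on pairs of sensors.

Suppose that honest reports are bounded, with unbiased errors that are independent across sensors and hours, and that every neighborhood has an honest majority by a fixed margin. Then the expected total squared error of $J$ neighborhood estimates, weighted by neighborhood size, is $O(J+b)$. Up to a factor that depends only on the margin, this is optimal in the worst case, even for a center that works in hindsight with unlimited computation. The guarantee extends to local linear models of pollution, and it degrades gradually when some neighborhoods lack an honest majority.

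**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms; Theory

**Keywords:** Participatory Sensing; Reputation Systems; Robust Estimation

## 1. INTRODUCTION

In participatory sensing, a center learns about a phenomenon such as air pollution from devices that it neither owns nor inspects. Payments can encourage their owners to report accurately. The Logarithmic Peer Truth Serum (logarithmic PTS) of Radanovic and Faltings [13] does so by rewarding reports that are more frequent among a sensor's neighbors than in the whole network.

Payments have no effect on a broken device, or on an owner who wants to distort the map. The main open direction of [13] is therefore filtering. If most participants are honest, can the center use peer scores collected over time to keep bad sensors out of the map, without any ground truth?

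A filter for this setting has three requirements. First, it must publish each map immediately, and it never learns whether the map was right. Second, it must cope with mobility: a sensor can be compared only with its current neighbors, whom it may never meet again. Finally, it must resist sensors that coordinate, behave well for a while, or outvote an honest sensor to make it look unreliable.

The closest existing method is the online robust mean estimator of Kane, Diakonikolas, Xiao and Liu [8], where all sensors observe the same quantity in every round. It discards suspicious weight while ensuring that it discards no more honest than faulty weight. In a mobile network this global accounting is insufficient, because the discarded honest sensors may later be the majority on which some neighborhood depends.

We design a different method, the *Pairwise Suspicion Filter*. Assume that honest reports are bounded and have independent, unbiased errors, and that the set of faulty sensors is fixed in advance. The filter has the following properties:

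- If every neighborhood has an honest majority by a fixed margin, its expected total error is $O(J+b)$ for $J$ published estimates and $b$ faulty sensors. The first term is unavoidable even without faults. The second does not grow with time.
- The bound holds however the sensors move and the pollution evolves. For a fixed margin it is optimal in the worst case, up to a constant factor.
- A neighborhood that lacks the required majority adds at most a constant times its size to the bound.
- The filter runs in polynomial time and needs to know neither $b$ nor the horizon.

We also show that the logarithmic PTS, computed from filtered histograms, remains approximately truthful in large, dense networks with honest local majorities, once the horizon is long enough.

## 2. RELATED WORK

We focus on methods that limit the influence of unreliable participants.

The influence limiter [15] and Christiano's reputation systems [3] learn from outcomes that are eventually observed. The adaptation of the influence limiter to community sensing [14] uses trusted sensors, and the crowdsourcing method of [18] uses the center's own ratings. Reputation and truth discovery methods without such feedback are common in crowdsensing [16], but we know of no guarantee for them like the one proved here.

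Efficient robust mean estimation began with [4, 11]. Hu and Reingold [7] allow missing entries, offline. In our terms, they need every neighborhood to be larger than the total number of faulty sensors. We allow neighborhoods to be far smaller than that number.

For a single fixed group with a sufficiently small faulty fraction, Kane et al. [8] give an efficient online estimator whose error is within a factor $O(\log T)$ of the offline error over $T$ rounds. They remove this factor inefficiently for product distributions. Our bound has no such factor, permits arbitrary changing groups, and tolerates any fixed faulty share below one half. It does not subsume their results, which allow errors correlated over time and, for some distributions, depend more sharply on a small faulty fraction.

We use several known techniques. Relaxing an argument about two overlapping sets of inliers to a semidefinite program comes from the sum-of-squares approach to robust statistics [6, 9, 10]. Christiano [2] used a log-determinant regularizer for online learning over semidefinite relaxations. Lemma 1 combines the $2/\pi$ sign-rounding inequality [17] with a PAC-Bayesian change of measure [12], and the telescoping in Theorem 1 is that of Bregman proximal methods [1]. To our knowledge, the new step is to replace outcome feedback by an update that maximizes disagreement among possible explanations of the data.

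## 3. PRELIMINARIES

There is a set $S$ of $n$ sensors. An unknown subset $B$ of size $b$, fixed in advance, is *faulty*. The other sensors are *honest*. A report is a point of the probability simplex $\Delta\subset\mathbb R^k$. Reporting one of $k$ pollution levels means reporting a vertex, and a bounded real measurement can be encoded as $(x,1-x)$.

Each hour proceeds as follows.

- One or more disjoint, nonempty *groups* $P_j\subseteq S$ are formed and shown to the center. Let $m_j=|P_j|$. For each group the center has a *local model*, a linear subspace $V_j\subseteq\mathbb R^{P_j}$ of dimension $d_j\ge1$.
- The location of each sensor $s$ in a group has a hidden true value $\mu_s\in\Delta$. Groups, models and true values may be random and may depend arbitrarily on earlier hours.
- Conditionally on everything so far, the honest sensors in the groups make independent reports $y_s\in\Delta$ with mean $\mu_s$.
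- The faulty sensors see all of this and then choose their reports.
- The center publishes an estimate $\hat\mu_s$ for each sensor in a group.

The index $j$ identifies both a group and its hour. The total error after $T$ hours is
$$\mathrm{Err}(T)=\sum_j\sum_{s\in P_j}\|\hat\mu_s-\mu_s\|^2 .$$

In the *basic model*, as in [13], all sensors of group $j$ have the same true value $\theta_j$, and $V_j$ consists of the constant functions. Larger subspaces can represent gradients or the output of a linear dispersion model.

For an array $z=(z_s)$ of vectors in $\mathbb R^k$, let $\|z\|^2=\sum_s\|z_s\|^2$. For a real vector $u$, let $uz=(u_sz_s)$. We write $V_j^k$ for the arrays with each of their $k$ coordinates in $V_j$. The orthogonal projection onto $V_j$ is $\Pi_j$, and it acts on arrays coordinate by coordinate. For symmetric matrices, $\langle A,A'\rangle=\operatorname{tr}(AA')$, and $\preceq$ is the semidefinite order.

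The local model need not be exact. Its *approximation error* is
$$a_j=\min\{\|\mu-v\|^2:\ v\in V_j^k,\ \|v_s\|\le1\text{ for all }s\in P_j\},$$
which is zero in the basic model.

Finally, the center fixes a margin $\delta\in(0,1/4]$. Group $j$ is *safe* if
$$\sum_{s\in P_j\cap B}w_s^2\le\Big(\frac12-\delta\Big)\sum_{s\in P_j}w_s^2\qquad\text{for all }w\in V_j .$$
In the basic model, this says that at most a fraction $1/2-\delta$ of the group is faulty. The center is not told which groups are safe.

## 4. LOG-DETERMINANT DIVERGENCE

The filter remembers one matrix from the set
$$\mathcal X=\{X\in\mathbb R^{S\times S}:\ X\text{ symmetric},\ X_{ss}=1\text{ for all }s,\ X\succeq I/2\}.$$
Informally, an off-diagonal entry records the suspicion that two sensors are faulty together. We compare such matrices by
$$D(Y\|X)=\operatorname{tr}(X^{-1}Y)-n-\log\det(X^{-1}Y).$$
This is the Bregman divergence of $-\log\det$. It also equals twice the Kullback-Leibler divergence of the Gaussian $\mathcal N(0,Y)$ from $\mathcal N(0,X)$.

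The faulty set is represented by the matrix $X^*$ with ones on the diagonal, $1/2$ between distinct faulty sensors, and zeros elsewhere. It has determinant $(b+1)2^{-b}$ and satisfies
$$2X^*\succeq \mathbf 1_B\mathbf 1_B^\top+I,\qquad D(X^*\|I)\le b\log2. \tag{1}$$
In particular, $X^*\in\mathcal X$.

A matrix in $\mathcal X$ also defines a test, which asks whether jointly suspected sensors err in the same direction. Honest errors do well on any test fixed in advance. The next lemma shows that they also do well on a test chosen afterwards, provided that the tester pays for its divergence from the old one.

**LEMMA 1.** *Fix $X\in\mathcal X$ and an orthogonal projection $\Pi$ of $\mathbb R^S$ of rank $d\ge1$. Let the vectors $\xi_s$ be independent, each either zero or a $\Delta$-valued random variable minus its mean. Define the symmetric matrix $Q$ by $u^\top Qu=\|\Pi(u\xi)\|^2$. There is a random variable $W\ge1$ with $\mathbb EW\le e^{1.2d}$ such that, simultaneously for all $Z\in\mathcal X$,*
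$$\langle\mathbf 1\mathbf 1^\top+2Z,\ 2Q\rangle\le26\,D(Z\|X)+67\log W .$$

**PROOF.** First fix $\sigma\in\{\pm1\}^S$. Let $\eta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. The vectors $\eta_s$ are independent and symmetric, and $\|\eta_s\|^2\le2$. By Jensen's inequality and symmetry,
$$\mathbb E\,e^{\sigma^\top Q\sigma/8}\le\mathbb E\,e^{\|\Pi(\epsilon\eta)\|^2/8},$$
where $\epsilon$ is a vector of independent uniform signs. Given $\eta$, we have $\|\Pi(u\eta)\|^2=u^\top Mu$ with $0\preceq M\preceq2I$ and $\operatorname{tr}M\le2d$. For a standard Gaussian vector $g$,
$$\mathbb E_\epsilon e^{\epsilon^\top M\epsilon/8}
=\mathbb E_g\mathbb E_\epsilon e^{\epsilon^\top M^{1/2}g/2}
\le\mathbb E_g e^{g^\top Mg/8}
=\det(I-M/4)^{-1/2}\le e^{d/2}.$$
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Now define
$$W=e^{\mathbf 1^\top Q\mathbf 1/8}+\mathbb E_{u\sim\mathcal N(0,X)}\,e^{\operatorname{sgn}(u)^\top Q\operatorname{sgn}(u)/8}.$$
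Then $W\ge1$ and $\mathbb EW\le2e^{d/2}\le e^{1.2d}$.

Next fix $\xi$ and $Z$. Draw $u\sim\mathcal N(0,Z)$ and put $\sigma=\operatorname{sgn}(u)$. Since $Z$ has unit diagonal, $\mathbb E[\sigma u^\top]=\sqrt{2/\pi}\,Z$. The second moment matrix of $\sigma-\sqrt{2/\pi}\,u$ is therefore $\mathbb E[\sigma\sigma^\top]-(2/\pi)Z$, so this matrix is positive semidefinite.

Apply the change-of-measure inequality $\mathbb E_\nu G\le KL(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^G$ to the two Gaussians. It gives
$$\frac{\langle Z,Q\rangle}{4\pi}\le\mathbb E_{u\sim\mathcal N(0,Z)}\frac{\sigma^\top Q\sigma}{8}\le\frac12D(Z\|X)+\log W .$$
Also $\mathbf 1^\top Q\mathbf 1\le8\log W$. The claim follows because $8\pi\le26$ and $16+16\pi\le67$. □

## 5. PAIRWISE SUSPICION FILTER

An *explanation* of the reports in group $j$ is a pair $(f,v)$. The vector $f\in\{0,1\}^{P_j}$ marks a minority as faulty, and $v\in V_j^k$ proposes a map. We write
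$$h=\mathbf 1-f,\qquad r=h(y-v),$$
so that $r$ lists the errors that the explanation attributes to honest sensors.

For example, suppose that 60 sensors report *high* and 40 report *low*. All of them might be honest, or the 40 might be lying. One hour cannot settle this. However, the first explanation gives the same error to all 40 sensors, so it becomes implausible if they are already jointly suspected.

The filter looks for a mixture of explanations that disagree as much as possible about the map. It is charged for implausible errors and for moving the suspicion matrix, and it publishes the mean of the mixture. We will see that if the true explanation is far from this mean, the matrix moves toward $X^*$, apart from sampling noise. By (1), the total progress available is $O(b)$.

There are exponentially many choices of $f$, so we relax the notion of a mixture. Treat $f$ and the $kd_j$ coordinates of $v$ in an orthonormal basis as formal variables. A *relaxed mixture* for group $j$ is a linear functional $\tilde E$, defined on polynomials of degree at most two in $f$ and at most two in $v$, with the following properties:

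- **(E1)** $\tilde E[q^2]\ge0$ whenever $q$ has degree at most one in $f$ and at most one in $v$.
- **(E2)** $\tilde E[(f_s^2-f_s)q(v)]=0$ for all $s$ and all $q$ of degree at most two.
- **(E3)** $\tilde E\sum_s(\frac12-\delta-f_s)\|cv_s-w_s\|^2\ge0$ for all $c\in\mathbb R$ and $w\in V_j^k$.
- **(E4)** $\tilde E[1]\le1$, and $\tilde E\|v_s\|^2\le1$ for all $s$.

Allowing $\tilde E[1]<1$ lets the filter give up on a group, at a price. Given a relaxed mixture $\tilde E_j$ for each group of the hour, define the symmetric $n\times n$ matrix $R$ by
$$u^\top Ru=\sum_j\tilde E_j\|\Pi_j(ur)\|^2 .$$
It is positive semidefinite and linear in the functionals. It is also block diagonal, with one block $R_j$ for each group.

The **Pairwise Suspicion Filter** starts with $X_0=I$ and does the following in hour $t$:

- Put $X=X_{t-1}$ and define the test penalty
$$\psi(R)=\max_{Z\in\mathcal X}\big[\langle\mathbf 1\mathbf 1^\top+2Z,R\rangle-26D(Z\|X)\big].$$
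- Call relaxed mixtures $(\tilde E_j)$ and a matrix $Y\in\mathcal X$ *feasible* if $\tilde E_j[ff^\top]\preceq2Y_{P_j}$ for each group, where $Y_{P_j}$ is the principal submatrix on $P_j$.
- Find a feasible point that maximizes, to within $\delta^2/(1000n^2)$,
$$F=\sum_j\Big(\tilde E_j\|v\|^2-\|\tilde E_jv\|^2-m_j(1-\tilde E_j[1])\Big)-\frac{\psi(R)+26D(Y\|X)}{\delta^2}.$$
- Publish $\hat\mu=\tilde E_jv$ on each group $P_j$, and set $X_t=Y$.

The feasible set is convex. The objective is concave, since $\psi$ is a maximum of affine functions. If desired, the published values can be projected onto $\Delta$, which cannot increase their error.

We first show that the optimal value of this program is never positive. We then derive the error bound and the running time.

### 5.1 Disagreeing Explanations

Two explanations each trust a majority, so some sensors are trusted by both. If their maps differ, at least one of them must attribute a systematic error to these shared sensors. Each explanation thus supplies a test for the other. Averaged over the mixture, this test depends only on the second moments of $h$, which the matrix $Y$ controls.

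**LEMMA 2.** *For any reports, $F\le0$ at every feasible point.*

**PROOF.** Fix a group and omit its index. Introduce a second copy $(f',v')$ of the variables, with corresponding $h'$ and $r'$. Let $\tilde E^2=\tilde E\otimes\tilde E$ and $z=v-v'$.

The Kronecker product of positive semidefinite matrices is positive semidefinite. By (E1), $\tilde E^2$ is therefore nonnegative on squares of polynomials of degree at most one in each of $f,v,f',v'$. All squares used below are of this kind.

Multiply the identity
$$h_sh'_s=2\delta+(\tfrac12-\delta-f_s)+(\tfrac12-\delta-f'_s)+f_sf'_s$$
by $\|z_s\|^2$, sum over $s$, and apply $\tilde E^2$. We claim that the last three terms make nonnegative contributions.

The moment matrix of $(1,v')$ is positive semidefinite, so it is a sum of outer products of vectors $(c_i,w_i)\in\mathbb R\times V^k$. Applying the second functional to $\|z_s\|^2$ thus gives $\sum_i\|c_iv_s-w_{i,s}\|^2$. Hence (E3) handles the term with $f_s$, and symmetry handles the term with $f'_s$. For the last term, (E2) gives
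$$\tilde E^2[f_sf'_s\|z_s\|^2]=\tilde E^2\|f_sf'_sz_s\|^2\ge0 .$$
Since $\Pi z=z$, we conclude that
$$\tilde E^2\langle z,\Pi(hh'z)\rangle\ge2\delta\,\tilde E^2\|z\|^2 .$$
Expanding $\tilde E^2\|\Pi(hh'z)-2\delta z\|^2\ge0$ now gives
$$4\delta^2\,\tilde E^2\|z\|^2\le\tilde E^2\|\Pi(hh'z)\|^2. \tag{2}$$

Next, $hh'z=hr'-h'r$. By the symmetry of the two copies,
$$\tilde E^2\|\Pi(hh'z)\|^2\le4\,\tilde E^2\|\Pi(h'r)\|^2=4\langle\tilde E[hh^\top],R_j\rangle. \tag{3}$$
Properties (E1) and (E4), together with feasibility, imply
$$\tilde E[hh^\top]\preceq2\,\mathbf 1\mathbf 1^\top+2\tilde E[ff^\top]\preceq2(\mathbf 1\mathbf 1^\top+2Y_P). \tag{4}$$

Let $p=\tilde E[1]\in[0,1]$. Since $\tilde E\|v\|^2\le m$, inequalities (2)–(4) give
$$\begin{aligned}
\tilde E\|v\|^2-\|\tilde Ev\|^2-m(1-p)&\le p\,\tilde E\|v\|^2-\|\tilde Ev\|^2\\
&=\tfrac12\tilde E^2\|z\|^2\le\delta^{-2}\langle\mathbf 1\mathbf 1^\top+2Y_P,R_j\rangle .
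\end{aligned}$$
The right-hand sides sum over groups to $\delta^{-2}\langle\mathbf 1\mathbf 1^\top+2Y,R\rangle$. Taking $Z=Y$ in the definition of $\psi$ bounds this by $\delta^{-2}(\psi(R)+26D(Y\|X))$. □

### 5.2 Accuracy of the Map

We now compare the filter's solution with the feasible point that describes the truth. Concavity turns the gap between their objective values into a bound on their distance. That distance has two parts: the error of the published map, and the divergence between $X^*$ and the new matrix. The divergences telescope over time.

**THEOREM 1.** *In the model of Section 3, for every $T$ and every behavior of the faulty sensors, the Pairwise Suspicion Filter satisfies*
$$\mathbb E\,\mathrm{Err}(T)\le\frac{161}{\delta^2}\Big(b+\mathbb E\sum_{j\text{ safe}}(d_j+a_j)\Big)+6\,\mathbb E\sum_{j\text{ unsafe}}m_j .$$
*The sums cover the first $T$ hours. Moreover, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$ the bound holds for all $T$ simultaneously, with the expectations removed and $b$ replaced by $b+\log(1/\alpha)$.*

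**PROOF.** Fix hour $t$. Let $d^t$ and $a^t$ be the sums of $d_j$ and $a_j$ over its safe groups, and let $m^t$ be the total size of its unsafe groups. Put $\beta=26/\delta^2$ and $D_t=D(X^*\|X_t)$.

*Step 1: a feasible point for the truth.* For a safe group, let $v^*_j$ attain $a_j$, and let $\tilde E_j^*$ evaluate polynomials at $f=\mathbf 1_{B\cap P_j}$ and $v=v_j^*$. Safety gives (E3), and the other properties are immediate. For an unsafe group, let $\tilde E^*_j=0$ and $v_j^*=0$.

By (1), these functionals and $Y=X^*$ form a feasible point $x^*$. Writing $R^*$ for its matrix $R$,
$$F(x^*)=-m^t-\delta^{-2}\psi(R^*)-\beta D_{t-1}. \tag{5}$$

*Step 2: comparison with the computed point $x$.* Write $F=G-K$, where
$$K=\sum_j\|\tilde E_jv\|^2+\beta D(Y\|X_{t-1})$$
and $G$ is concave. The Bregman divergence of $K$ is
$$\mathcal B=K(x^*)-K(x)-\nabla K(x)\cdot(x^*-x)=\sum_j\|v_j^*-\tilde E_jv\|^2+\beta D_t .$$

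On the feasible set, $\|\tilde E_jv\|^2\le m_j$ and $Y\succeq I/2$, and the entries of $Y$ lie in $[-1,1]$. The second derivative of $K$ along the segment from $x$ to $x^*$ is therefore at most $8n+16\beta n^2\le L$, where $L=500n^2/\delta^2$. Thus, for $\lambda\in[0,1]$,
$$F((1-\lambda)x+\lambda x^*)\ge(1-\lambda)F(x)+\lambda(F(x^*)+\mathcal B)-L\lambda^2/2 .$$
By the accuracy of the optimization, the left side is at most $F(x)+1/(2L)$. Taking $\lambda=1/L$ and using Lemma 2 gives $F(x^*)+\mathcal B\le F(x)+1\le1$. With (5), this becomes
$$\sum_j\|v_j^*-\tilde E_jv\|^2\le1+m^t+\delta^{-2}\psi(R^*)+\beta(D_{t-1}-D_t). \tag{6}$$

*Step 3: the penalty of the truth.* Condition on everything that precedes the honest reports of this hour. This fixes $X_{t-1}$, the groups, the models and the true values.

Let $\xi_s=y_s-\mu_s$ for honest sensors in safe groups, and $\xi_s=0$ otherwise. Let $\Pi$ be the direct sum of the projections $\Pi_j$ of the safe groups, extended by zero, and define $Q$ as in Lemma 1. On a safe group, the true explanation has $r=\xi+h(\mu-v^*_j)$. Hence
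$$R^*\preceq2Q+2A,$$
where $A$ is diagonal, with entries $\|\mu_s-v^*_{j,s}\|^2$ on safe groups and trace $a^t$.

Every matrix $\mathbf 1\mathbf 1^\top+2Z$ with $Z\in\mathcal X$ is positive semidefinite and has diagonal entries 3. Lemma 1 therefore gives
$$\psi(R^*)\le6a^t+67\log W_t, \tag{7}$$
where $W_t$ has conditional mean at most $e^{1.2d^t}$. If no group is safe, then $R^*=0$ and $\psi(R^*)=0$, and we take $W_t=1$.

*Step 4: summing over time.* We have $\sum_j\|v^*_j-\mu\|^2\le a^t+m^t$ and $1\le d^t+m^t$. By (6) and (7), the error in hour $t$ is at most
$$6m^t+2(d^t+a^t)+\delta^{-2}(12a^t+134\log W_t)+2\beta(D_{t-1}-D_t).$$
By (1), the last terms sum to at most $37b/\delta^2$. Jensen's inequality gives $\mathbb E\log W_t\le1.2\,\mathbb Ed^t$. Since $2\le\delta^{-2}/8$, the bound in expectation follows.

Finally, $\prod_{t\le T}W_te^{-1.2d^t}$ is a nonnegative supermartingale that starts at 1. By Ville's inequality, it ever exceeds $1/\alpha$ with probability at most $\alpha$. Outside this event,
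$$\sum_{t\le T}\log W_t\le1.2\sum_{t\le T}d^t+\log(1/\alpha)$$
for all $T$, which proves the second claim. □

In the basic model with $J$ groups in total, all safe, the bound is $161(J+b)/\delta^2$. If all $n$ sensors are split into safe groups of size $m$ every hour, the mean squared error per sensor and hour is
$$O\Big(\frac1{\delta^2}\Big(\frac1m+\frac{b}{nT}\Big)\Big).$$
After $m$ hours, the bound is already of the order of the sampling error $1/m$. This holds however large the network is, and even if no two sensors ever meet twice.

### 5.3 Running Time

The relaxation replaces exponentially many explanations by polynomially many moments. It remains to check the conditions under which convex optimization is efficient.

**PROPOSITION 1.** *Given orthonormal bases of the local models, each hour takes time polynomial in $n$, $k$, $1/\delta$ and the length of that hour's input.*

**PROOF.** Represent each functional by its values on monomials, and use (E2) to eliminate the monomials that contain some $f_s^2$. All remaining constraints are linear matrix inequalities of polynomial size. By (E1), (E2) and (E4), every moment has absolute value at most $n$.

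To find an interior point, take $Y=I$. Let $\tilde E_j$ be $1/(2n)$ times the expectation under which the $f_s$ are Bernoulli$(1/8)$ and the coordinates of $v$ are uniform on $\pm(kd_j)^{-1/2}$, all independently. The quadratic form in (E3) is then at least $(c^2+\|w\|^2)/(16n)$. The moment matrix in (E1) is a multiple of a Kronecker product, and its least eigenvalue is inverse polynomial. The other constraints have constant slack. So the feasible set contains a known ball of inverse polynomial radius.

The objective is concave, with a polynomial Lipschitz constant. Evaluating $\psi$ is itself a concave maximization over $\mathcal X$. The ellipsoid method [5], applied to both problems, returns a feasible point of the required accuracy in polynomial time. □

## 6. LIMITS AND INCENTIVES

We now show that none of the three main terms in Theorem 1 can be removed. We then return to the scores and payments of [13].

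### 6.1 Lower Bounds

Sampling noise costs a constant per group. Faulty sensors can lie once without detection. An evenly split group cannot be resolved at all.

**THEOREM 2.** *Consider the basic model with two levels and $N$ fixed groups of size $m$, observed for $T$ hours. Let $m$ be divisible by 4, and let $b\le Nm/4$ be a multiple of $m/4$. The following hold for every estimator, even a randomized one that sees all reports before publishing.*

1. *Some instance with at most $b$ faulty sensors, and at most $m/4$ in each group, has expected error at least $\max(NT/9,\ b/64)$.*
2. *If each estimate uses only the reports of its own hour, some such instance has expected error at least $bT/64$.*
3. *If half of a group may be faulty, some instance has expected error at least $mT/2$ in that group.*

**PROOF.** It suffices to bound the average error over a random instance.

First suppose that there are no faults, and draw the probability of *high* uniformly and independently for every group and hour. Its expected posterior variance is $1/(6(m+2))$. Counting both coordinates and all $m$ sensors gives error at least $m/(3(m+2))\ge1/9$ per group and hour.

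Next, in each of $4b/m$ groups, choose independently between two equally likely cases.

- All sensors are honest, and *high* has probability $1/8$.
- *High* has probability zero. Each sensor is marked independently with probability $1/8$. If at most $m/4$ are marked, the marked sensors are faulty and report *high*. Otherwise, all sensors are honest.

Every report vector with at most $m/4$ reports of *high* is at least as likely in the second case as in the first. By Markov's inequality, these vectors have total probability at least $1/2$ in the first case. The two true values are at squared distance $1/32$, so the squared distances from any estimate to them sum to at least $1/64$. The expected error in the group is thus at least
$$m\cdot\frac12\cdot\frac12\cdot\frac1{64}=\frac m{256},$$
and the total over the $4b/m$ groups is at least $b/64$.

For claim 1, use this construction in the first hour. Afterwards, let *high* have probability zero and let everyone report *low*. For claim 2, use it in every hour with the same cases and marks. Each hour then has the same marginal distribution.

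For claim 3, let one half of the group always report *high* and the other half always report *low*. Either half could be the honest one. The two possible true values are at squared distance 2, so the average error is at least $m/2$ per hour. □

### 6.2 Individual Scores

The proposal in [13] was to track each sensor's logarithmic PTS score. This score is the logarithm of the ratio between the local and global frequencies of its report. A sensor that reports at random has a negative expected score against honest peers. A coalition, however, can bias the histograms while earning ordinary scores.

**PROPOSITION 2.** *Let a share $\varepsilon\in(0,1/2)$ of each group be faulty, and take the limit of infinitely many, infinitely large groups, as in [13]. There is a pollution model and a faulty strategy under which every local frequency is wrong by $\varepsilon/4$ in every hour, while honest and faulty sensors have identically distributed score sequences.*

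**PROOF.** For each group and hour, draw $\varphi\in\{1/3,2/3\}$ and $\zeta\in\{\pm1\}$ uniformly and independently. Honest sensors measure *high* with probability $\varphi-\varepsilon\zeta/4$. Faulty sensors independently report *high* with probability $\varphi+(1-\varepsilon)\zeta/4$.

The local frequency of *high* is then $\varphi$, and the global frequency is $1/2$. Given the values of $\varphi$, a sensor of either kind reports *high* with probability $\varphi$, independently across hours. Its score depends only on its report and on $\varphi$. □

In this model, any rule that excludes a sensor on the basis of its own scores is equally likely to exclude an honest sensor and a faulty one.

### 6.3 Payments

Filtered estimates can replace the histograms in the payment rule. Consider the basic model with $k$ levels and $N$ groups of size $m$ in every hour. After the groups are formed, a global state $\Gamma_t$ and the values $\theta_j$ are drawn from a fixed law, independently of the past and of the grouping. As in [13], the $\theta_j$ are independent and identically distributed given $\Gamma_t$. Assume that $\theta_j(y)\ge\tau$ for every level $y$ and a known $\tau>0$.

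The center runs one filter on all groups and averages its estimates in hour $t$ to get $\hat p_t$. For each sensor $s$, it also runs a filter on only the groups that contain $s$, which gives $\hat\theta^s_t$. It pays for a report $y$ the amount
$$\log\frac{\max(\hat\theta_t^s(y),\tau)}{\max(\hat p_t(y),\tau)} .$$

**COROLLARY 1.** *In this setting, suppose that every group is safe even when a sensor $s\notin B$ is counted as faulty, and that the other sensors outside $B$ are truthful. Let $s$ use any reporting strategy based on the past, the grouping and its own measurement. Its expected gain over truthful reporting, averaged over $T$ hours, is at most*
$$O\Big(\frac1{\tau\delta}\sqrt{\frac1m+\frac1N+\frac b{mT}}\Big).$$

**PROOF.** Let $p_t=\mathbb E[\theta_j\mid\Gamma_t]$. Truthful reporting maximizes the expected ideal score $\log(\theta_j(y)/p_t(y))$, as shown in [13]. Indeed, for a measurement $x$ and a report $y$, the inequality $\log z\le z-1$ gives
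$$\mathbb E\Big[\theta_j(x)\log\frac{\theta_j(y)p_t(x)}{\theta_j(x)p_t(y)}\Big]\le\mathbb E\Big[\frac{\theta_j(y)p_t(x)}{p_t(y)}-\theta_j(x)\Big]=0 .$$
For every report, the actual and ideal scores differ by at most $(\|\hat\theta^s_t-\theta_j\|+\|\hat p_t-p_t\|)/\tau$.

Apply Theorem 1 to both filters with faulty set $B\cup\{s\}$. Whatever $s$ does, the mean squared error of $\hat\theta^s_t$, averaged over time, is $O(\delta^{-2}(1/m+b/(mT)))$. The same bound holds for $\hat p_t$ as an estimate of $N^{-1}\sum_j\theta_j$, and this average has mean squared distance at most $1/N$ from $p_t$. Applying Jensen's inequality under both the deviation and truthful reporting gives the claim. □

## 7. CONCLUSION

We have shown that a center can filter a mobile sensor network in real time without trusted data. Given bounded, independent and unbiased honest errors, and honest local majorities with a fixed margin, the error bound has two terms. One is of the order of the worst-case sampling error. The other is a one-time cost proportional to the number of faulty sensors. Both are necessary, and a polynomial-time filter attains them.

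Our results are theoretical. The constants are large, the dependence on the margin is not claimed to be optimal, and we have not tested the filter on data. A natural next step is to replace the semidefinite program by an update fast enough for a city-wide network. Another is to accommodate honest sensors with persistent calibration errors, which our model must count as faulty.
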